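# ON THE NECESSITY OF HÄUßLER'S HYPOTHESES FOR THE GAUSS–NEWTON METHOD: GENERIC DATA AND A CLASS OF ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semilocal theorems for the Gauss–Newton method (GNM) assume a Jacobian of constant rank and a residual condition with a constant $\eta<1$. We prove a converse for fitting a real analytic model $\Phi$ to data $b$. Suppose that $\Phi$ is built from arithmetic operations and entire functions, or that the iteration map is nonsingular at one point for one datum. Then, for almost every $b$ and almost every starting point, (GNM) can converge to a point of the domain only if both hypotheses hold near that point, the second in a norm adapted to the Jacobian. The limit is a local minimizer, and the infimum of the possible $\eta$ is the exact rate of convergence. For Gaussian data of variance $\sigma^2$ and a starting point with a conditional density, it follows that (GNM) converges with probability at most $(2/(\pi\sigma^2))^{r/2}$ times the $r$-dimensional volume of the image of $\Phi$, where $r$ is the maximal rank.

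*2020 Mathematics Subject Classification.* 65H10, 65K05, 37D10, 62J02.

*Key words and phrases.* Gauss–Newton method, Moore–Penrose pseudoinverse, semilocal convergence, necessary conditions, stable manifold.

## 1. Introduction

Let $\mathcal D\subseteq\mathbb R^i$ be open and connected, let $\Phi:\mathcal D\to\mathbb R^j$ be real analytic and not constant, and let $b\in\mathbb R^j$. We consider the minimization of

$$G(x)=\tfrac12\|F(x)\|^2,\qquad F(x)=\Phi(x)-b, \tag{1.1}$$

in the Euclidean norm. Write $J=\Phi'$, and let $J^+$ be its Moore–Penrose pseudoinverse. The Gauss–Newton method (GNM), in Ben-Israel's form [2], is

$$x_{n+1}=N(x_n),\qquad N(x)=x-J^+(x)F(x). \tag{1.2}$$

We say that (GNM) *converges* if all iterates lie in $\mathcal D$ and tend to a point of $\mathcal D$.

The semilocal theory of (1.2) rests on two structural hypotheses. On some ball, one assumes

$$\operatorname{rank}J(x)\ \text{is constant}, \tag{1.3}$$

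and, with $R(x)=(I-J(x)J^+(x))F(x)$,

$$\|J^+(y)R(x)\|\le\eta\,\|x-y\|,\qquad \eta<1. \tag{1.4}$$

Convergence follows if the first step is short enough; see Deuflhard and Heindl [6] and Häußler [11]. Hu, Shen and Li [12] relaxed the restriction on the first step. Argyros and Hilout [1], whose paper is our starting point, did so with center-Lipschitz conditions and recurrent functions, keeping (1.3) and (1.4). We ask how many convergent runs are missed by any theory that keeps these two hypotheses.

Some are missed, since Newton's method can converge to singular zeros from open sets [10], [14]. Zeng [19] treats certain nonisolated zeros without (1.3) by truncating the Jacobian. The necessary conditions that we know of are local and presuppose full column rank. The derivative of $N$ at a fixed point is governed by the curvature of the image of $\Phi$ [16]. Linearly attracting fixed points are local minimizers [5], and they remain so when the residual is reflected [3]. These facts say nothing about limits where the rank drops. They also leave open whether many orbits can reach an unstable fixed point.

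Our results concern the *admissible* models of Definition 2.2. These include all polynomial and rational models, sums of exponentials, and neural networks with logistic or tanh activations. For an admissible model, almost every $b$ and almost every $x_0$, we show:

(a) if (GNM) converges, then (1.3) holds near the limit, and so does (1.4) in a norm adapted to $J$;

(b) the limit is a local minimizer, and the infimum of the possible constants $\eta$ is the exact root rate of convergence;

(c) (GNM) converges if and only if one of its iterates passes a classical semilocal test in the adapted norm.

Section 3 turns (a) into a bound, with a best possible constant, on the probability of convergence for noisy data. It also shows that the results fail for $C^\infty$ models.

Two difficulties arise. First, $J^+$ is unbounded near points where the rank drops. We handle this by a dimension count on the normal bundle, of the kind used for algebraic varieties in [7]. Second, the usual proof that an iteration avoids unstable points [15] needs a nonsingular derivative, at least almost everywhere. For (GNM), the derivative $N'$ can be singular everywhere: if $J$ is injective and $\Phi$ has an additive intercept, then $N$ does not depend on that parameter. We compare the ranks of the iterates of $N$ instead.

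## 2. Convergence Analysis of (GNM)

Let $r$ be the maximal rank of $J$ on $\mathcal D$. Points of rank $r$ are called *regular*. They form an open set whose complement is null. If $c_k$ is the coefficient of $t^{i-k}$ in $\det(tI-J^TJ)$, then the regular points are those with $c_r\ne0$. At these points, Decell's formula [4] gives

$$J^+=-c_r^{-1}\big((J^TJ)^{r-1}+c_1(J^TJ)^{r-2}+\dots+c_{r-1}I\big)J^T. \tag{2.1}$$

By the rank theorem, each regular point has a neighborhood with analytic coordinates $(u,w)\in\mathbb R^r\times\mathbb R^{i-r}$ in which $\Phi=\phi(u)$. Here $\phi$ is an embedding onto an $r$-dimensional analytic submanifold $X$ of $\mathbb R^j$, which we call a *sheet*. Countably many such neighborhoods cover the regular points.

**Definition 2.1.** Let $x$ be regular, and let $\nu$ be orthogonal to the range of $J(x)$. The *shape operator* $A_\nu$ is the symmetric operator on that range given by

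$$\langle A_\nu J(x)h,J(x)k\rangle=\langle\nu,\Phi''(x)(h,k)\rangle. \tag{2.2}$$

It depends only on the sheet, on $\Phi(x)$ and on $\nu$.

A regular point $x$ is fixed by $N$ exactly when it is *stationary*, that is, when $J(x)^TF(x)=0$. At such a point we put

$$A=A_{\,b-\Phi(x)},\qquad \eta^\star(x)=\|A\|.$$

The *adapted norm* at a regular point $z$ is given by

$$\|h\|_z^2=\|J(z)h\|^2+\|(I-J^+(z)J(z))h\|^2 .$$

**Definition 2.2.** The model $\Phi$ is *admissible* if at least one of the following holds.

(A1) $\det N'(x)\neq0$ for some regular $x$ and some $b$.

(A2) $\Phi$ extends holomorphically to a set $\Omega_m\supseteq\mathcal D$ obtained in finitely many steps as

$$\Omega_0=\mathbb C^i,\qquad \Omega_k=\{z\in\Omega_{k-1}:g_k(z)\ne0\},$$

where $g_k$ is holomorphic on $\Omega_{k-1}$.

Condition (A2) holds whenever $\Phi$ is a finite composition of arithmetic operations and entire functions, with denominators that do not vanish on $\mathcal D$. One takes the successive denominators for the $g_k$.

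We need four lemmas. The first is the classical local calculation (compare [16]), written for arbitrary rank.

**Lemma 2.3.** *Let $x^\star$ be a regular stationary point, and write $J=J(x^\star)$. Then*

$$N'(x^\star)=I-J^+J+J^+AJ,\qquad \nabla^2G(x^\star)=J^T(I-A)J. \tag{2.3}$$

*For every $\eta>\eta^\star(x^\star)$, and all $x,y,z$ in some neighborhood of $x^\star$,*

$$\|J^+(y)R(x)\|_z\le\eta\,\|x-y\|_z. \tag{2.4}$$

*For $\eta<\eta^\star(x^\star)$, no such inequality holds near $x^\star$ in any norm.*

*Proof.* Put $\nu=b-\Phi(x^\star)$. The map $y\mapsto J(y)^T\nu$ vanishes at $x^\star$, and its derivative there is $J^TAJ$ by (2.2). Since $J^+=J^+(J^+)^TJ^T$, the derivative of $y\mapsto J^+(y)\nu$ at $x^\star$ is $M=J^+AJ$. Both formulas in (2.3) follow.

The function $J^+(y)R(x)$ vanishes for $y=x$, and its derivative in $y$ at $(x^\star,x^\star)$ is $-M$. Moreover,

$$\|Mh\|_{x^\star}=\|AJh\|\le\eta^\star(x^\star)\|h\|_{x^\star}.$$

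Continuity and the mean value inequality give (2.4). Finally, $M$ has spectral radius $\eta^\star(x^\star)$, and this is a lower bound for each of its operator norms. □

For the next lemma we use the structure $\mathbb R_{\rm an}$, generated by analytic functions restricted to closed cubes. Its definable sets are stable under Boolean operations, closures and projections. They have the following properties [8], [9]:

- a definable set is a finite union of $C^1$ manifolds, and its dimension equals its Hausdorff dimension;
- the image of a definable manifold under a definable $C^1$ map has dimension at most the maximal rank of the map;
- $\dim(\overline S\setminus S)<\dim S$ for every nonempty definable set $S$.

**Lemma 2.4.** *For almost every $b$, the following hold.*

(i) *If regular points $z_n$ tend to $x^\star\in\mathcal D$, and $J^+(z_n)F(z_n)\to0$, then $x^\star$ is regular and stationary.*

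(ii) *At no regular stationary point is $1$ or $-1$ an eigenvalue of $A$.*

*Proof.* (i) Fix a closed cube $K\subset\mathcal D$. Let $Z$ be the image under $\Phi$ of the nonregular points of $K$. It is compact and definable, and $\dim Z<r$. The image of any nonempty open set contains a piece of a sheet, so $\Phi^{-1}(Z)$ has empty interior. Define

$$\Lambda=\{(\Phi(x),\nu):\ x\in K,\ \Phi(x)\notin Z,\ J(x)^T\nu=0\}\subset\mathbb R^j\times\mathbb R^j .$$

This definable set lies in the union of the normal bundles of countably many sheets. Hence $\dim\Lambda\le j$, and

$$\mathcal E_K=\{p+\nu:\ (p,\nu)\in\overline\Lambda\setminus\Lambda\}$$

is a null set. It does not depend on $b$.

Suppose that the limit $x^\star$ in (i) is a nonregular interior point of $K$. For large $n$, the point $z_n$ is a limit of points of $K\setminus\Phi^{-1}(Z)$, and $R$ is continuous at $z_n$. Thus $(\Phi(z_n),-R(z_n))\in\overline\Lambda$. Also,

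$$F(z_n)-R(z_n)=J(z_n)J^+(z_n)F(z_n)\to0 .$$

It follows that $(\Phi(x^\star),\,b-\Phi(x^\star))\in\overline\Lambda$. This pair is not in $\Lambda$, because $\Phi(x^\star)\in Z$. Therefore $b\in\mathcal E_K$.

Exclude $\mathcal E_K$ for countably many cubes whose interiors cover $\mathcal D$. Then $x^\star$ must be regular, and it is stationary by continuity.

(ii) On each normal space of a sheet, $\det(I-A_\nu^2)$ is a polynomial in $\nu$ with value $1$ at $\nu=0$. Its zeros form a null subset of the normal bundle, which is a manifold of dimension $j$. Their image under the smooth map $(p,\nu)\mapsto p+\nu$ is null. Exclude this image for countably many sheets. □

For a sequence with limit $x^\star$, define the *root rate*

$$\varkappa=\limsup_{n\to\infty}\|x_n-x^\star\|^{1/n}.$$

The second part of the next lemma is a stable manifold theorem, proved by Irwin's method [13]. We include the proof because $N$ need not be invertible and its fixed points need not be isolated.

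**Lemma 2.5.** *Let $x^\star$ be a regular stationary point at which $\pm1$ are not eigenvalues of $A$.*

(i) *If an orbit of $N$ has $x^\star$ as a cluster point, and $x_{n+1}-x_n\to0$, then $x_n\to x^\star$. Moreover, $\varkappa<1$ and $\varkappa\le\eta^\star(x^\star)$.*

(ii) *Let $0<\theta<\min\{1,\eta^\star(x^\star)\}$, and suppose that $A$ has no eigenvalue of modulus $\theta$. There are a neighborhood $V$ of $x^\star$, a $C^1$ submanifold $W$ of regular points with codimension $c\ge1$, and a relatively open set $W'\subseteq W$, such that:*

- *$N(W')\subseteq W$;*
- *for $x\in W'$, the map $\mathbb R^i/T_xW\to\mathbb R^i/T_{N(x)}W$ induced by $N'(x)$ is invertible;*
- *every orbit that converges to a point of $V$ with $\varkappa<\theta$ eventually stays in $W'$.*

*Proof.* Center the coordinates $(u,w)$ at $x^\star$. Arrange that $\phi'(0)$ is an isometry, and use it to regard $A$ as a symmetric matrix. All points $(0,w)$ are stationary, with the same $A$. At each of them, (2.3) gives $JN'=AJ$. Hence $N(u,w)=(u_+,w_+)$ satisfies

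$$u_+=Au+O(\|u\|^2),\qquad w_+=w+O(\|u\|), \tag{2.5}$$

uniformly near $x^\star$. Since $I-A$ is invertible, the step length $\|N(x)-x\|$ is bounded above and below by positive multiples of $\|u\|$. In particular, the nearby fixed points are exactly the points $(0,w)$.

(i) Split $u=u^s+u^e$ according to the eigenvalues of modulus less than and greater than $1$. Put $|u|=\max\{\|u^s\|,\|u^e\|\}$, and call $u$ *expanding* if $\|u^e\|>\|u^s\|$. By (2.5), there are $a<1$ and a bounded neighborhood $U$ of $x^\star$ on which:

- if $u$ is expanding, then so is $u_+$, and $|u_+|\ge|u|/a$;
- if $u_+$ is not expanding, then $|u_+|\le a|u|$.

Any run of consecutive iterates in $U$ therefore splits into two blocks. On the first, $|u_n|$ decreases geometrically, and on the second it increases geometrically. So the sum of the step lengths over the run is at most a fixed multiple of the largest of them.

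Start from a late iterate that is very close to $x^\star$. Since the steps tend to zero, the orbit never leaves $U$. No later $u_n$ can then be expanding, so $|u_n|=O(a^n)$. The orbit converges to its cluster point $x^\star$, with

$$\|x_n-x^\star\|\le C\sum_{l\ge n}\|u_l\|.$$

Thus $\varkappa<1$. The estimate $\|u_{n+1}\|\le(\|A\|+o(1))\|u_n\|$ also gives $\varkappa\le\|A\|$.

(ii) We work in the same coordinates and write $\bar w=(0,w)$. The eigenvalues of $B=N'(0)$ are those of $A$, together with $1$ on $\{u=0\}$. Let $\pi$ be the spectral projection onto the subspace $E$ belonging to the eigenvalues of modulus less than $\theta$. Let $\mathcal B$ be the Banach space of sequences $\xi=(\xi_n)_{n\ge0}$ with norm $\sup_n\theta^{-n}\|\xi_n\|$. For $v\in E$, consider the equations

$$\xi_{n+1}-\big(N(\bar w+\xi_n)-\bar w\big)=0\quad(n\ge0),\qquad \pi\xi_0=v. \tag{2.6}$$

We have $N(\bar w+h)-\bar w=H(w,h)h$ with an analytic matrix $H$, and $\theta<1$. So the left sides of (2.6) define a $C^1$ map of $(\xi,w)$ into $\mathcal B\times E$ near $(0,0)$. Its derivative in $\xi$ at that point is

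$$\xi\mapsto\big((\xi_{n+1}-B\xi_n)_n,\ \pi\xi_0\big).$$

This is an isomorphism. Indeed, the equation $\xi_{n+1}-B\xi_n=\zeta_n$ is solved forward on $E$, while on $\ker\pi$ its only solution in $\mathcal B$ is $\xi_n=-\sum_{l\ge0}B^{-l-1}\zeta_{n+l}$.

By the implicit function theorem, (2.6) has a unique small solution $\xi(w,v)$ for small $(w,v)$. It is of class $C^1$, and $\xi(w,0)=0$. The derivative of

$$\psi(w,v)=\bar w+\xi_0(w,v)$$

at the origin is the inclusion of $\{u=0\}\oplus E$. Hence $\psi$ embeds a small ball as a submanifold $W$. Its codimension is the number of eigenvalues of $A$ of modulus greater than $\theta$, which is at least $1$.

Let $W'$ be the image of a much smaller ball. The shift of a small solution of (2.6) is a small solution with another value of $v$. By uniqueness, $N(W')\subseteq W$. The induced map on the quotient at $x^\star$ has only eigenvalues of modulus greater than $\theta$. It is therefore invertible there, and on $W'$ by continuity.

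Finally, let an orbit converge with $\varkappa<\theta$ to a point near $x^\star$. That point is fixed, so it is some $\bar w$. The sequences $(x_{m+n}-\bar w)_n$ tend to $0$ in $\mathcal B$ as $m\to\infty$. By uniqueness, $x_m\in W'$ for all large $m$. □

Let $\mathcal D_n$ be the open set of $x\in\mathcal D$ for which $x,N(x),\dots,N^{n-1}(x)$ are regular points of $\mathcal D$. Admissibility is used only in the following lemma.

**Lemma 2.6.** *Let $\Phi$ be admissible. For almost every $b$, the following hold.*

(i) *For almost every $x_0$, every iterate that lies in $\mathcal D$ is regular.*

(ii) *There are integers $\rho_1\ge\rho_2\ge\dots\ge0$ such that $\operatorname{rank}(N^n)'\le\rho_n$ everywhere on $\mathcal D_n$, with equality almost everywhere.*

*Proof.* Assume (A1). By (2.1), the function $c_r^{2i}\det N'$ extends analytically in $(x,b)$ to the connected set $\mathcal D\times\mathbb R^j$, and it is not identically zero. So, for almost every $b$, the map $N$ is a local diffeomorphism at all regular points outside a null set. Preimages of null sets under $N$ are then null. Both assertions follow by induction, with $\rho_n=i$.

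Assume (A2), and put $\Omega=\{z\in\Omega_m:c_r(z)\ne0\}$. Formula (2.1), with transposes and no conjugation, extends $N$ holomorphically to $(z,b)\in\Omega\times\mathbb C^j$.

Let $g\not\equiv0$ be holomorphic on a connected open set $O\subseteq\mathbb C^p$. Then $\{g\neq0\}$ is connected, and $\{g=0\}$ meets $\mathbb R^p$ in a null set. Now let $f:O\to\mathbb C^i$ be holomorphic. Applying this fact successively to $g_1\circ f,\dots,g_m\circ f$ and $c_r\circ f$, we obtain:

$$f^{-1}(\Omega)\text{ is empty, or it is connected and contains almost every real point of }O. \tag{2.7}$$

Let $O_n$ be the set of complex pairs $(z,b)$ with $z,N(z),\dots,N^{n-1}(z)\in\Omega$. It is not empty, since it contains $(x,\Phi(x))$ for every regular $x$. By (2.7) and induction, it contains almost every real pair. Fubini's theorem gives (i).

For almost every $b$, all the slices $O_n(b)=\{z:(z,b)\in O_n\}$ are thus nonempty. The same induction, with $b$ fixed, shows that they are connected. They decrease with $n$, and $\mathcal D_n\subseteq O_n(b)$. Let $\rho_n$ be the maximal rank of $(N^n)'$ on $O_n(b)$. By the chain rule, $\rho_{n+1}\le\rho_n$. If $\rho_n>0$, some minor of order $\rho_n$ is not identically zero on $O_n(b)$, so it is nonzero at almost every real point. This proves (ii). □

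We can now prove the main result.

**Theorem 2.7.** *Let $\Phi$ be real analytic and not constant on the connected open set $\mathcal D$. For almost every $b\in\mathbb R^j$, the following hold.*

(i) *Let $(x_n)$ be any orbit of (GNM) consisting of regular points. If it has a cluster point $x^\star\in\mathcal D$, and $x_{n+1}-x_n\to0$, then it converges to $x^\star$ with $\varkappa<1$. The point $x^\star$ is stationary, and $J$ has constant rank $r$ near it.*

(ii) *Suppose also that $\Phi$ is admissible. Then, for almost every $x_0$ from which (GNM) converges, the limit $x^\star$ is a regular stationary point and*

$$\limsup_{n\to\infty}\|x_n-x^\star\|^{1/n}=\eta^\star(x^\star)<1. \tag{2.8}$$

*In particular, (1.3) and (2.4) hold near $x^\star$ with some $\eta<1$, and $x^\star$ is a local minimizer of $G$.*

*Proof.* Part (i) follows from Lemmas 2.4 and 2.5(i).

For (ii), fix $b$ as in Lemmas 2.4 and 2.6. The sequence $\rho_n$ is eventually constant, say $\rho_n=\rho$ for $n\ge n_0$.

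We first show that, for any $W'$ given by Lemma 2.5(ii) and any $m$, the Borel set

$$S=\Big\{x_0\in\bigcap_n\mathcal D_n:\ x_n\in W'\text{ for all }n\ge m\Big\}$$

is null. Otherwise, Lemma 2.6(ii) lets us choose a Lebesgue density point $x_0\in S$ at which $(N^{m+n_0})'$ has rank $\rho$. Let $g$ be a $C^1$ submersion whose zero set near $x_m$ is $W$. Then $g\circ N^m$ vanishes on $S$ near $x_0$, so its derivative at the density point $x_0$ is zero. This means that

$$\operatorname{range}(N^m)'(x_0)\subseteq T,\qquad T=T_{x_m}W. \tag{2.9}$$

Put $L=(N^{n_0})'(x_m)$. By Lemma 2.5(ii), $L$ induces an invertible map from $\mathbb R^i/T$ to $\mathbb R^i/T_{x_{m+n_0}}W$. Hence $\ker L\subseteq T$, and $\dim L(T)=\operatorname{rank}L-c$. Since $x_m\in\mathcal D_{n_0}$, we have $\operatorname{rank}L\le\rho$. Using (2.9), we get

$$\rho=\operatorname{rank}(N^{m+n_0})'(x_0)\le\dim L(T)\le\rho-c .$$

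This contradicts $c\ge1$, so $S$ is null.

For rational $\theta\in(0,1)$, consider the regular stationary points at which $\eta^\star>\theta$ and $A$ has no eigenvalue of modulus $\theta$. Countably many of the neighborhoods $V$ of Lemma 2.5(ii) cover these points. Discard the corresponding sets $S$, for all such $\theta$ and all $m$. Discard also the null set of Lemma 2.6(i).

Every remaining convergent orbit consists of regular points, so its limit is regular and stationary by (i). If it had $\varkappa<\min\{1,\eta^\star(x^\star)\}$, a suitable rational $\theta$ between these two numbers would place $x_0$ in a discarded set. Together with Lemma 2.5(i), this gives

$$\min\{1,\eta^\star(x^\star)\}\le\varkappa<1,\qquad \varkappa\le\eta^\star(x^\star).$$

These inequalities imply (2.8), and Lemma 2.3 then gives (2.4). In the coordinates $(u,w)$, the function $G$ depends only on $u$, and its Hessian $I-A$ is positive definite. Thus $x^\star$ is a local minimizer. □

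For comparison, we recall the sufficient condition of Deuflhard and Heindl, in a form suited to the adapted norm. The theorems in [1] and [11] use the same structural hypotheses, with Euclidean Lipschitz constants of $J$ in place of $\omega$.

**Theorem 2.8** (compare [6]). *Let $z$ be regular, and put $\beta=\|J^+(z)F(z)\|_z$. Suppose that the ball $U=\{x:\|x-z\|_z\le\varrho\}$, $\varrho>0$, consists of regular points of $\mathcal D$. Suppose that (2.4) and*

$$\|J^+(y)\big(F(y)-F(x)-J(x)(y-x)\big)\|_z\le\tfrac{\omega}{2}\|y-x\|_z^2$$

*hold for all $x,y\in U$. If*

$$q:=\eta+\tfrac12\omega\beta<1,\qquad \beta\le(1-q)\varrho, \tag{2.10}$$

*then (GNM) converges from $z$.*

*Proof.* With $s_n=x_{n+1}-x_n$, we have $F(x_n)+J(x_n)s_n=R(x_n)$. The hypotheses give $\|s_{n+1}\|_z\le(\eta+\frac12\omega\|s_n\|_z)\|s_n\|_z$ whenever $x_n,x_{n+1}\in U$. By induction, $\|s_n\|_z\le q^n\beta$ and the orbit stays in $U$. □

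**Corollary 2.9.** *Let $\Phi$ be admissible. For almost every $b$ and almost every $x_0$, (GNM) converges if and only if some iterate $z=x_n$ satisfies the hypotheses of Theorem 2.8.*

*Proof.* Sufficiency is Theorem 2.8. Conversely, Theorem 2.7(ii) and Lemma 2.3 provide constants $\eta<1$, $\omega$ and $\varrho>0$ that serve for all $z$ near the limit. Since $\beta\to0$ along the orbit, (2.10) eventually holds. □

**Remark 2.10.** The adapted norm cannot be replaced by the Euclidean norm. For $\Phi(s,t)=(s,4t,4st)$ and $b=(0,0,\frac12)$, the origin is stationary with $\eta^\star=\frac12$, so it attracts a neighborhood. The Euclidean norm of $J^+AJ$ there is $2$, so (1.4) fails in that norm. Both facts persist for nearby $b$.

## 3. Special Cases and Applications

Theorem 2.7 gives an obstruction to convergence that involves no Lipschitz constant and no knowledge of the minimizers. We write $\mathcal H^r$ for $r$-dimensional Hausdorff measure.

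**Theorem 3.1.** *Let $\Phi$ be admissible, with maximal rank $r$, and let $K\subseteq\mathcal D$ be open. Let $b$ be Gaussian with any mean and covariance $\sigma^2I$. Suppose that the conditional law of $x_0$ given $b$ has a density. Then*

$$\operatorname{Prob}\big(\text{(GNM) converges to a point of }K\big)\le\Big(\frac{2}{\pi\sigma^2}\Big)^{r/2}\mathcal H^r(\Phi(K)). \tag{3.1}$$

*The factor $(2/\pi)^{r/2}$ cannot be lowered.*

*Proof.* Let $X_1,X_2,\dots$ be the sheets of a countable cover of the regular points, and put

$$Y_k=(\Phi(K)\cap X_k)\setminus\bigcup_{l<k}X_l .$$

By Theorem 2.7, convergence to a point of $K$ implies almost surely that $b=p+\nu$, where $p\in\Phi(K)\cap X_k$ for some $k$, the vector $\nu$ is normal to $X_k$ at $p$, and $\|A_\nu\|<1$.

Near a common point at which their germs differ, two sheets meet in a proper analytic subset of each. Such points form an $\mathcal H^r$-null set, and the corresponding data $p+\nu$ form a null set. We may therefore assume that $p\in Y_k$.

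The Jacobian of $(p,\nu)\mapsto p+\nu$ on the normal bundle is $|\det(I-A_\nu)|$, as in Weyl's tube formula [18]. It is at most $2^r$ when $\|A_\nu\|<1$. Let $f$ be the density of $b$. By the area formula, the probability is at most

$$2^r\sum_k\int_{Y_k}\int_{(T_pX_k)^\perp}f(p+\nu)\,d\nu\,d\mathcal H^r(p).$$

The inner integral is a value of an $r$-dimensional Gaussian marginal density, so it is at most $(2\pi\sigma^2)^{-r/2}$. The sets $Y_k$ are disjoint, and (3.1) follows.

For sharpness, let $\Phi$ be the stereographic parametrization of the unit sphere in $\mathbb R^{r+1}$. For $b=tp$ with $\|p\|=1$ and $0<t<2$, the stationary point over $p$ has $A=(1-t)I$ and is attracting. Choose $x_0$ uniformly in a small ball inside its basin. The probability is then

$$\int_{\Phi(K)}\int_0^2t^rf(tp)\,dt\,d\mathcal H^r(p).$$

Let the mean of $b$ be $(2-\delta)p_0$, with $p_0$ in the image of $\Phi$. Shrink $\Phi(K)$ to $p_0$, and then let $\sigma\to0$. The ratio of the two sides of (3.1) tends to $(1-\delta/2)^r$, and $\delta>0$ is arbitrarily small. □

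The starting point in Theorem 3.1 may be concentrated arbitrarily close to a global minimizer, so a good initial guess does not avoid the bound. Many fitting models are known to have very thin images [17]. The next application shows what this means for (GNM).

**Application 3.2** (sums of exponentials). Let $j\ge2m$, $\mathcal D=\mathbb R^{2m}$, and

$$\Phi_t(a,z)=\sum_{k=1}^ma_kz_k^t\qquad(t=0,\dots,j-1).$$

Fix $0<q<1$, and put $K=\{\sum_k|a_k|<1,\ \max_k|z_k|<q\}$. *For $b$ and $x_0$ as in Theorem 3.1,*

$$\operatorname{Prob}\big(\text{(GNM) converges to a point of }K\big)\le\frac1{(2m)!}\left(\frac{2\,q^{(2m-1)/4}}{\sigma\,(1-\sqrt q)^2}\right)^{2m}. \tag{3.2}$$

For fixed $q$ and $\sigma$, this is at most $e^{-cm^2}$ for some $c>0$ and all large $m$, however many samples are taken.

*Proof.* The model is polynomial, hence admissible. The confluent Vandermonde determinant shows that $r=2m$. For a set $\mathcal I$ of $r$ indices, let $\Phi_{\mathcal I}$ consist of the corresponding components.

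On $K$ we have $|\Phi_t|\le q^t$. By Bézout's theorem, each value of $\Phi_{\mathcal I}$ has at most $\prod_{t\in\mathcal I}(t+1)$ nonsingular preimages. The Cauchy–Binet and area formulas give

$$\mathcal H^r(\Phi(K))\le\sum_{\mathcal I}\int_K|\det\Phi_{\mathcal I}'|\le\sum_{\mathcal I}\prod_{t\in\mathcal I}2(t+1)q^t .$$

Since $\sum_{t\in\mathcal I}t\ge r(r-1)/2$, the right side is at most

$$\frac{q^{r(r-1)/4}}{r!}\Big(\sum_{t\ge0}2(t+1)q^{t/2}\Big)^r=\frac{q^{r(r-1)/4}}{r!}\Big(\frac2{(1-\sqrt q)^2}\Big)^r .$$

Now apply (3.1), using $2/\pi<1$. □

**Application 3.3** (constant damping). Fix $0<\alpha<1$, and replace (1.2) by $N(x)=x-\alpha J^+(x)F(x)$. *For every nonconstant real analytic $\Phi$, almost every $b$ and almost every $x_0$, a convergent orbit tends to a regular local minimizer. Its root rate is $\|(1-\alpha)I+\alpha A\|<1$. The bound (3.1) holds with the additional factor $\alpha^{-r}$.*

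*Proof.* The formula for $N'$ in (2.3) holds with $A^{(\alpha)}=(1-\alpha)I+\alpha A$ in place of $A$. At $b=\Phi(x)$ it gives the invertible matrix $I-\alpha J^+J$, so the damped map always satisfies (A1). Lemma 2.4(i) is unchanged. Lemma 2.4(ii) holds for $A^{(\alpha)}$, because $\det(I-(A^{(\alpha)})^2)\ne0$ at $\nu=0$.

The proofs of Lemma 2.5, Lemma 2.6 and (2.8) now apply with $A^{(\alpha)}$ in place of $A$. The conclusion $\|A^{(\alpha)}\|<1$ says that the eigenvalues of $I-A$ lie in $(0,2/\alpha)$. This gives local minimality, and it replaces $2^r$ by $(2/\alpha)^r$ in the proof of (3.1). □

We close with two examples on the hypotheses.

**Example 3.4** (exceptional data). Let $\Phi(x)=(x^2,x^5)$. For $x\ne0$,

$$N(x)=x+\frac{2x(b_1-x^2)+5x^4(b_2-x^5)}{4x^2+25x^8}.$$

If $b_1=0$, then $N(x)=x/2+O(x^2)$, and the nonregular point $0$ attracts a neighborhood. So Theorem 2.7 cannot hold for all $b$.

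If $b_1<0$ and $|b_2|<\frac12$, then

$$2G(x)-2G(0)=x^2(-2b_1+x^2+x^8-2b_2x^3)>0\qquad(x\ne0).$$

For this open set of data, $0$ is the unique global minimizer. No orbit of regular points converges to it, because $|N(x)|\to\infty$ as $x\to0$.

**Example 3.5** (smoothness is not enough). Define $\Phi:\mathbb R\to\mathbb R^2$ on three small disjoint intervals as follows.

- Near $-1$, let $\Phi(x)=(x,0)$.
- Near $1$, let $\Phi$ solve $\Phi'=\ell/\|\ell\|^2$ with $\Phi(1)=0$, where
$$\ell=\Big(\frac{3-x+\Phi_2/x}{x-\Phi_1},\ \frac1x\Big).$$
- Near $3$, let $\Phi(x)=-(1,\,x-3)/\sqrt{1+(x-3)^2}$.

Extend $\Phi$ to a $C^\infty$ map on $\mathbb R$. Take any $b$ near $(1,0)$ and any $x_0$ near $-1$. Then $x_1=b_1$. Near $1$ we have $J^+=\ell^T$, so $x_2=3+b_2/b_1$. Consequently $\Phi(x_2)=-b/\|b\|$, which is the point of the unit circle farthest from $b$.

Thus, for an open set of data and starting points, (GNM) stops at a strict local maximizer, where $\eta^\star=1+\|b\|$. Theorem 2.7(ii) is therefore false for $C^\infty$ models. We do not know whether it holds for analytic models that satisfy neither (A1) nor (A2).

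## References

1. Argyros, I.K. & Hilout, S.: On the semilocal convergence of the Gauss–Newton method using recurrent functions. *J. Korean Soc. Math. Educ. Ser. B Pure Appl. Math.* **17** (2010), 307–319.
2. Ben-Israel, A.: A Newton–Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243–252.
3. Bock, H.G.: *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen.* Bonner Math. Schriften 183, Bonn, 1987.
4. Decell, H.P.: An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Rev.* **7** (1965), 526–528.
5. Dedieu, J.-P. & Shub, M.: Newton's method for overdetermined systems of equations. *Math. Comp.* **69** (2000), 1099–1115.
6. Deuflhard, P. & Heindl, G.: Affine invariant convergence theorems for Newton's method and extensions to related methods. *SIAM J. Numer. Anal.* **16** (1979), 1–10.
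7. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B. & Thomas, R.R.: The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.* **16** (2016), 99–149.
8. van den Dries, L.: *Tame topology and o-minimal structures.* Cambridge University Press, 1998.
9. van den Dries, L. & Miller, C.: Geometric categories and o-minimal structures. *Duke Math. J.* **84** (1996), 497–540.
10. Griewank, A.: Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* **35** (1980), 95–111.
11. Häußler, W.M.: A Kantorovich-type convergence analysis for the Gauss–Newton-method. *Numer. Math.* **48** (1986), 119–125.
12. Hu, N., Shen, W. & Li, C.: Kantorovich's type theorems for systems of equations with constant rank derivatives. *J. Comput. Appl. Math.* **219** (2008), 110–122.
13. Irwin, M.C.: On the stable manifold theorem. *Bull. London Math. Soc.* **2** (1970), 196–198.
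14. Izmailov, A.F., Kurennoy, A.S. & Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. *Math. Program.* **167** (2018), 355–379.
15. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I. & Recht, B.: First-order methods almost always avoid strict saddle points. *Math. Program.* **176** (2019), 311–337.
16. Ramsin, H. & Wedin, P.-Å.: A comparison of some algorithms for the nonlinear least squares problem. *BIT* **17** (1977), 72–90.
17. Transtrum, M.K., Machta, B.B. & Sethna, J.P.: Why are nonlinear fits to data so challenging? *Phys. Rev. Lett.* **104** (2010), 060201.
18. Weyl, H.: On the volume of tubes. *Amer. J. Math.* **61** (1939), 461–472.
19. Zeng, Z.: A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
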